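\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs,array}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcolumntype{C}[1]{>{\centering\arraybackslash}m{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\bw}{\bar w}

\begin{document}
\begin{frontmatter}

\title{Depth-Independent Uniform Approximation Rates for Residual Neural Networks without Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how accurately residual neural networks of unlimited depth approximate maps from $[0,1]^d$ to $\R^d$ when the block width equals $d$. For $d\geq3$, H\"older smoothness $r\geq1$ and piecewise polynomial activation functions, we prove that the worst-case uniform error at inner width $\bw$ is at least of order $(\bw\log\bw)^{-r/d}$, whatever the number of blocks and the size of the weights. One ReLU block already has error $O(\bw^{-r/d})$ when $r<(d+3)/2$, so infinite depth gains at most a logarithmic factor over depth one. For Lipschitz targets and residual branches with sufficiently many hidden layers, it gains at most a constant factor. The lower bound persists when arbitrary continuous injections are inserted between the blocks. For GELU, SiLU, Softplus and related activation functions, we obtain the same exponent, with the depth entering only through its logarithm and the weights only through their double logarithm. The proof constructs, for every prime $q\geq5$, a covering map of size $O(\log q)$ that a composition can approximate only if the coincidence set of one of its factors has $q$-torsion, and then counts the primes that one block can produce.
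\end{abstract}

\end{frontmatter}

\section{Introduction}
\subsection{Motivation}
A Residual Neural Network (ResNet) \citep{He} updates a hidden state by blocks of the form $x\mapsto x+\Phi(x)$. Its size is described by three numbers: the dimension $w$ of the state, called the block width, the number $\bw$ of neurons in a hidden layer of $\Phi$, called the inner width, and the number $L$ of blocks, called the depth.

\citet{ZZY} studied the first two numbers for input and output dimensions $d_x$ and $d_y$. They proved that block width $\max\{d_x,d_y\}$ is always necessary for universal approximation. With inner width one, they proved that this block width suffices in $L^p$, and that $\min\{d_x+d_y,\max\{2d_x+1,d_y\}\}$ suffices in the uniform norm. They closed by asking how many blocks a prescribed accuracy requires, and how depth can be exchanged for inner width.

We consider this exchange in the basic case $d_x=d_y=w=d$, in which the state is not augmented by extra coordinates. This is the setting of iterated denoisers, learned time steppers, and other models that repeatedly update a data vector in place. One sufficiently wide block is uniformly universal here, and sufficiently many blocks of inner width one are universal in $L^p$. Moreover, \citet{ZZY} showed by examples that non-injective blocks escape the familiar obstructions for narrow Multi-Layer Perceptrons (MLPs). One might therefore expect many small blocks to do the work of one large block. We ask:
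\begin{itemize}
\item At block width $d$, what uniform accuracy is possible with inner width $\bw$ if the depth is unlimited?
\item How much better is it than the accuracy of a single block?
\item Does the answer change if the residual branches are deep, or if the activation function is smooth?
\end{itemize}
We find that, in the worst case over a H\"older ball, the whole network is essentially no better than one of its blocks.

\subsection{Related Work}
When extra coordinates are available, depth is an efficient substitute for width. \citet{Yarotsky} and \citet{SYZ} obtained optimal rates for deep ReLU MLPs, \citet{Vardi} simulated wide networks by narrow ones at polynomial cost, and \citet{Liu} obtained rates for augmented ResNets of constant inner width. For one hidden layer, \citet{YangZhou} determined the uniform rate on H\"older balls up to a logarithm. The corresponding lower bounds count sign patterns \citep{Warren,GoldbergJerrum,Bartlett}. They involve the size of the whole network and tend to zero as the depth grows.

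Without augmentation, \citet{LinJegelka} proved $L^1$ universality with one neuron per block. Negative results are known for invertible models \citep{Dupont,Zhang} and for parameter regimes in which the network has no critical points \citep{Kuehn}. For MLPs with monotone activation functions, \citet{Hwang} and \citet{ChuWeinkove} derived width lower bounds from two-sheeted coverings, whose double points survive small perturbations. These arguments rely on injectivity or regularity of the hidden layers, which a general residual block lacks. We know of no earlier work that determines the uniform rate in terms of the inner width at unlimited depth.

Several ingredients of our proof have earlier sources. The use of coverings as targets follows \citet{Hwang} and \citet{ChuWeinkove}. The principle that a covering with primitive monodromy has no nontrivial factorization goes back to \citet{Ritt}, and we need a version for approximate factorizations. Lifting twists to covering surfaces is classical \citep{BirmanHilden}. Our layer-by-layer count follows the scheme of \citet{Bartlett}, with the theorem of \citet{BasuVorobjov} in place of Warren's. Hadamard's inequality was used to bound torsion by \citet{Kalai}.

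\subsection{Contributions of this Paper}
Let $d_x=d_y=w=d\geq3$ and $r\geq1$. Table~\ref{tab} compares our results with the known ones.
\begin{itemize}
\item For piecewise polynomial activation functions, we prove the lower bound $c(\bw\log2\bw)^{-r/d}$ at every depth (Theorem~\ref{thm_lower}). No restriction is placed on the weights, and continuous injections of any complexity may be inserted between the blocks.

\item We show that this bound is sharp (Theorem~\ref{thm_rate}). For ReLU and $r<(d+3)/2$, the inner width needed for accuracy $\varepsilon$ is $\varepsilon^{-d/r}$ up to a logarithm, at depth one and at infinite depth alike. For Lipschitz targets and deep branches, we obtain the exact order of the error, and it does not depend on the number of blocks.

\item For ELU, CELU, SELU, Softplus, GELU, SiLU and Mish, we prove the lower bound $c(\bw\log(2\bw L\log W))^{-r/d}$, where $W$ bounds the weights (Theorem~\ref{thm_smooth}). Together with the first result, this covers every ReLU-like activation function listed by \citet{ZZY}.

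\item These results rest on an obstruction for compositions of arbitrary continuous maps (Theorem~\ref{thm_torsion}), which forces prescribed torsion into a single factor.
\end{itemize}

\subsection{Organization}
Section 2 fixes the notation and states the results we quote. Section 3 proves the torsion obstruction and counts the primes that residual blocks can produce. Section 4 derives the approximation rates, and Section 5 describes what remains open. Two constructions are carried out in the appendices.

\begin{table}[!htbp]
\caption{Worst-case error over the H\"older ball of smoothness $r$, for $d_x=d_y=d\geq3$ and $1\leq r<(d+3)/2$. Constants are omitted. Unless stated otherwise, the activation function is ReLU and the branch has $\ell=1$ hidden layer.}
\label{tab}
\centering\scriptsize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}C{0.18\textwidth}C{0.25\textwidth}C{0.08\textwidth}C{0.10\textwidth}C{0.31\textwidth}@{}}
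\toprule
\textbf{References}&\textbf{Setting}&\textbf{Block Width}&\textbf{Depth}&\textbf{Error}\\
\midrule
\multicolumn{5}{c}{\textbf{Existing Results}}\\
\midrule
\citet{ZZY}&$L^p$, $\bw=1$&$d$&$\infty$&$0$\\
\citet{ZZY}&uniform, $\bw=1$&$2d$&$\infty$&$0$\\
\citet{YangZhou}&uniform&$d$&$1$&between $(\bw\log\bw)^{-r/d}$ and $\bw^{-r/d}$\\
\midrule
\multicolumn{5}{c}{\textbf{This Paper}}\\
\midrule
Theorem~\ref{thm_rate}(a)&uniform&$d$&any&between $(\bw\log\bw)^{-r/d}$ and $\bw^{-r/d}$\\
Theorem~\ref{thm_rate}(b)&uniform, $r=1$, fixed large $\ell$&$d$&any&$(\bw^2\log\bw)^{-1/d}$\\
Theorem~\ref{thm_rate}(b)&uniform, $r=1$, fixed large $\bw$&$d$&any&$\ell^{-2/d}$\\
Theorem~\ref{thm_smooth}&uniform, GELU, SiLU, etc.&$d$&$L$&at least $(\bw\log(2\bw L\log W))^{-r/d}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
This section collects the notation, the quoted results and the definition of the networks.

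\subsection{Notations and Definitions}
\begin{itemize}
\item \textbf{Conventions}: Throughout, $d\geq3$, $K=[0,1]^d$, and logarithms have base two. The norm $\|\cdot\|$ is Euclidean, and $\|f\|_{\sup,K}=\sup_{x\in K}\|f(x)\|$. The positive constants $c$ and $C$ may change from line to line.

\item \textbf{H\"older Ball}: Let $r=m+\alpha\geq1$, where $m\geq0$ is an integer and $0<\alpha\leq1$. The set $\mathcal H^r$ consists of the maps $f:\R^d\to\R^d$ such that, for every component, the partial derivatives of order at most $m$ are bounded by $1$ and those of order $m$ are $\alpha$-H\"older with constant $1$. The case $r=1$ is the Lipschitz case.

\item \textbf{Cohomology}: $H^*$ denotes \v Cech cohomology, with integer coefficients unless others are shown. It agrees with singular cohomology on manifolds, finite cell complexes and semialgebraic sets. A class on a compact Hausdorff space that vanishes on a closed subset also vanishes on a neighborhood of that subset \citep[Chapter 6]{Spanier}.

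\item \textbf{Piecewise Polynomial Functions}: $\PP_s$ is the set of continuous functions $\R\to\R$ with at most $s$ polynomial pieces, each of degree at most $s$. It contains ReLU, LeakyReLU, ReLU6, Softshrink, HardSigmoid, HardTanh and HardSwish when $s\geq3$, and $\mathrm{ReLU}^k$ when $s\geq\max\{2,k\}$.
\end{itemize}

The following invariant is the main tool of the paper.
\begin{definition}[Coincidence Set and Torsion Primes]
The coincidence set of a continuous map $G:\R^d\to\R^d$ is
\[
Z(G):=\{(y,y')\in\R^d\times\R^d\mid G(y)=G(y')\}.
\]
A prime $q$ is a torsion prime of $G$ if $H^2(Z(G))$ has an element of order $q$. For a family $\mathcal F$ of maps, $\Pi(\mathcal F)$ denotes the set of all torsion primes of its members.
\end{definition}
If $G$ is injective or affine, then $Z(G)$ is a linear subspace, so $G$ has no torsion primes.

\subsection{Preliminaries on Degree and Semialgebraic Sets}
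Let $V\subset\R^d$ be a closed ball, and let $\gamma:V\to\R^d$ and $h:\R^d\to\R^d$ be continuous. We write $\deg(\gamma,V,y)$ for the Brouwer degree at $y\notin\gamma(\partial V)$. For $z\notin h(\gamma(\partial V))$, the product formula \citep[Theorem 5.1]{Deimling} states that
\begin{equation}\label{eq_product}
\deg(h\circ\gamma,V,z)=\sum_U\deg(\gamma,V,U)\deg(h,U,z).
\end{equation}
Here $U$ runs over the bounded components of $\R^d\setminus\gamma(\partial V)$, the number $\deg(\gamma,V,U)$ is the degree at any point of $U$, and only finitely many terms are nonzero.

Given a finite set $\mathcal P$ of polynomials, a set is $\mathcal P$-semialgebraic if it is defined by a Boolean combination of sign conditions on $\mathcal P$. We quote three bounds, in which $C$ depends only on $n$.
\begin{proposition}[Complexity of Semialgebraic Sets]\label{prop_semi}
Let $\mathcal P$ consist of $m\geq1$ real polynomials of degree at most $D\geq1$.
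\begin{itemize}
\item[(a)] If they are polynomials on $\R^n$, they attain at most $(CmD)^n$ sign vectors \citep[Chapter 7]{BPR}.
\item[(b)] If they are polynomials on $\R^n$, every closed $\mathcal P$-semialgebraic set is homotopy equivalent to a simplicial complex with at most $(2mD)^C$ simplices. This is the effective triangulation theorem, applied after retracting the set onto its intersection with a large ball \citep[Chapters 5 and 11]{BPR}.
\item[(c)] If they are polynomials on $\R^n\times\R^P$, there is a set $A\subset\R^P$ of at most $(2mDP)^{CP}$ points with the following property. For each $\theta\in\R^P$ there is $\theta'\in A$ such that, for every $\mathcal P$-semialgebraic set, the fibers over $\theta$ and $\theta'$ are homotopy equivalent \citep[Theorem 2.1]{BasuVorobjov}.
\end{itemize}
\end{proposition}

\subsection{Preliminaries of Residual Neural Networks}
We use the architecture of \citet{ZZY}, which is the case $\ell=1$ below, and also allow deeper branches.
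\begin{definition}[Residual Block and ResNet]
Let $\sigma$ be a set of activation functions. A residual block with block width $w$, inner width $\bw$ and branch depth $\ell$ is a map
\[
\mathcal B=\Id_w+T_\ell\circ\sigma_\ell\circ T_{\ell-1}\circ\cdots\circ\sigma_1\circ T_0:\R^w\to\R^w,
\]
where the $T_j$ are affine and each $\sigma_j:\R^{\bw}\to\R^{\bw}$ applies some function from $\sigma$ in each coordinate. A ResNet of depth $L$ is a map $T'\circ\mathcal B_L\circ\cdots\circ\mathcal B_1\circ T$, where $T:\R^d\to\R^w$ and $T':\R^w\to\R^d$ are affine.
\end{definition}

\begin{definition}[Worst-Case Error]
For $1\leq L\leq\infty$, we put
\[
\mathcal E^\sigma_r(w,\bw,\ell;L):=\sup_{f\in\mathcal H^r}\ \inf_R\ \|f-R\|_{\sup,K},
\]
where $R$ ranges over the ResNets with the given $\sigma,w,\bw,\ell$ and finite depth at most $L$.
\end{definition}

Our upper bounds come from two known results on MLPs.
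\begin{proposition}[Approximation by MLPs]\label{prop_MLP}
Let $g$ be a component of a map in $\mathcal H^r$.
\begin{itemize}
\item[(a)] If $k\in\mathbb N_+$ and $r<(d+2k+1)/2$, a network with one hidden layer of $N$ $\mathrm{ReLU}^k$ neurons approximates $g$ on $K$ with uniform error at most $CN^{-r/d}$, using weights bounded by $(2N)^C$. Here $C=C(d,r,k)$ \citep[Corollary 2.4]{YangZhou}.
\item[(b)] If $r=1$ and $N,J\in\mathbb N_+$, a ReLU network of width at most $CN$ with $11J+18+2d$ hidden layers approximates $g$ on $K$ with uniform error at most $C(N^2J^2\log2N)^{-1/d}$. Here $C=C(d)$ \citep[Theorem 1.1]{SYZ}.
\end{itemize}
\end{proposition}

\section{Topological Properties of Compositions of Residual Blocks}
In this section, we attach to each prime $q\geq5$ a target map that cannot be approximated unless $q$ is a torsion prime of one factor. We then show that the target is small, and that blocks of a given size have few torsion primes.

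\subsection{The Torsion Obstruction}
\begin{definition}[$q$-Covering]\label{def_cover}
Let $q$ be a prime and $\delta>0$. A $q$-covering with margin $\delta$ consists of a three-sheeted covering map $\pi:\widetilde\Omega\to\Omega$ between open subsets of $\R^d$ and a compact smooth $d$-manifold with boundary $X\subset\Omega$, subject to the following conditions.
\begin{itemize}
\item[(a)] The closed ball of radius $5\delta$ about each point of $X$ lies in $\Omega$.
\item[(b)] With $\widetilde X=\pi^{-1}(X)$, the compact manifold
\[
M:=\{(x,x')\in\widetilde X\times\widetilde X\mid \pi(x)=\pi(x'),\ x\neq x'\}
\]
is connected.
\item[(c)] Some $\omega\in H^2(M,\partial M)$ with $q\omega=0$ has nonzero image in $H^2(M)$.
\end{itemize}
\end{definition}
Condition (b) will force a composition to merge all three sheets in a single step, and condition (c) will leave torsion in the factor that performs this step.

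Fix a $q$-covering, and let $V=\{v\in\R^d\mid\|v\|\leq5\delta\}$. For $x\in\widetilde X$, let $\lambda_x:V\to\widetilde\Omega$ be the unique continuous map with
\[
\lambda_x(0)=x,\qquad \pi(\lambda_x(v))=\pi(x)+v.
\]
It is jointly continuous in $(x,v)$. Suppose that $g,h:\R^d\to\R^d$ are continuous and that $\|h\circ g-\pi\|<\delta$ at every point of $\widetilde\Omega$. The maps $\gamma_x:=g\circ\lambda_x$ then satisfy
\begin{equation}\label{eq_close}
\|h(\gamma_x(v))-\pi(x)-v\|<\delta\qquad(x\in\widetilde X,\ v\in V).
\end{equation}
If $\|h(y)-\pi(x)\|\leq3\delta$, it follows that $y\notin\gamma_x(\partial V)$. On the set of such pairs $(x,y)$, the integer
\[
\nu(x,y):=\deg(\gamma_x,V,y)
\]
is therefore defined and locally constant. The next proposition uses the fact that the intermediate space has dimension exactly $d$.

\begin{proposition}[Degree of a Sheet]\label{prop_sheet}
In this situation, let $x\in\widetilde X$.
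\begin{itemize}
\item[(a)] If $\pi(x')=\pi(x)$ and $\|v\|\leq2\delta$, then $\nu(x,\gamma_{x'}(v))=\nu(x,g(x'))$.
\item[(b)] If $\|h(y)-\pi(x)\|\leq\delta$, then $\nu(x,y)=\pm1$ when $y\in\gamma_x(V)$, and $\nu(x,y)=0$ otherwise.
\item[(c)] The number $\nu(x,g(x'))$ has the same value $\mu\in\{0,1,-1\}$ for all $(x,x')\in M$.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{eq_close}, $\nu(x,\gamma_{x'}(tv))$ is defined for all $t\in[0,1]$, so it is constant in $t$. This proves (a).

In (b), the degree vanishes when $y\notin\gamma_x(V)$. If $y=\gamma_x(v)$, then $\|v\|<2\delta$ by \eqref{eq_close}, and (a) with $x'=x$ gives $\nu(x,y)=\nu(x,g(x))$. To evaluate this number, apply \eqref{eq_product} to $\gamma_x$ with $z=\pi(x)$. The left side is $1$ by \eqref{eq_close}. If the term of a component $U$ is nonzero, then $U\subset\gamma_x(V)$ and $U$ contains a point $y$ with $h(y)=\pi(x)$. By what we have just shown, $\deg(\gamma_x,V,U)=\nu(x,g(x))$. Thus $\nu(x,g(x))$ divides $1$, which proves (b).

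Finally, $\nu(x,g(x'))$ is locally constant on the connected space $M$, and (b) applies to $y=g(x')$. This proves (c).
\end{proof}
We call $\mu$ the merging number of the pair $(g,h)$.

\begin{theorem}[Torsion Obstruction]\label{thm_torsion}
Let $\pi:\widetilde\Omega\to\Omega$ be a $q$-covering with margin $\delta$, and let $G_1,\ldots,G_L:\R^d\to\R^d$ be continuous. If $R=G_L\circ\cdots\circ G_1$ satisfies $\|R-\pi\|<\delta$ on $\widetilde\Omega$, then $q$ is a torsion prime of some $G_j$.
\end{theorem}
\begin{proof}
\emph{Step 1: the factor that merges the sheets.}
For $0\leq j\leq L$, put $g_j=G_j\circ\cdots\circ G_1$ and $h_j=G_L\circ\cdots\circ G_{j+1}$, and let $\mu_j$ be the merging number of $(g_j,h_j)$. Take $(x,x')\in M$. Since $x'\notin\lambda_x(V)$, we have $\mu_0=0$. Since $R(\lambda_x(v))-R(x')$ differs from $v$ by less than $2\delta$, we have $\mu_L=1$. Choose $j$ with $\mu_{j-1}=0$ and $\mu_j=\pm1$.

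From now on, $G=G_j$ and $Z=Z(G)$, and the symbols $\gamma_x$ and $\nu$ refer to $(g,h)=(g_{j-1},h_{j-1})$. Because $h=h_j\circ G$, we have $h(y)=h(y')$ for all $(y,y')\in Z$.

\emph{Step 2: a map from $Z$ to $M/\partial M$.}
The projection
\[
E:=\{(x,y)\in\widetilde X\times\R^d\mid\pi(x)=h(y)\}\longrightarrow h^{-1}(X)
\]
is a three-sheeted covering, and $E_0=\{(x,y)\in E\mid\nu(x,y)\neq0\}$ is open and closed in $E$. The projection is injective on $E_0$. Indeed, suppose that $(x,y),(x',y)\in E_0$ with $x\neq x'$. Then $y=\gamma_{x'}(v)$ for some $v$, and $\|v\|<\delta$ by \eqref{eq_close}. Proposition~\ref{prop_sheet}(a) gives $\nu(x,y)=\mu_{j-1}=0$, a contradiction.

A finite covering map is open and closed. Hence the image $Y$ of $E_0$ is open and closed in $h^{-1}(X)$, and there is a continuous map $\psi:Y\to\widetilde X$ with $E_0=\{(\psi(y),y)\mid y\in Y\}$. On $Z\cap(Y\times Y)$, the maps $\psi(y)$ and $\psi(y')$ are lifts of the same map to $X$. Therefore
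\[
A:=\{(y,y')\in Z\cap(Y\times Y)\mid\psi(y)\neq\psi(y')\}
\]
is open and closed in the closed set $\{(y,y')\in Z\mid h(y)\in X\}$. Define $\phi:Z\to M/\partial M$ by $\phi(y,y')=(\psi(y),\psi(y'))$ on $A$, and let $\phi$ be the base point elsewhere. The set $A$ is closed, and every point of its frontier in $Z$ satisfies $h(y)\in\partial X$ and so is sent to the base point. Thus $\phi$ is continuous.

\emph{Step 3: comparison with the collapse map.}
Let $D$ be the zero set of
\[
\Xi:M\times V\to\R^d,\qquad \Xi(x,x',v)=G(\gamma_x(v))-G(g(x')).
\]
Let $\rho:D\to M$ be the projection, and define $\Psi:D\to Z$ by $\Psi(x,x',v)=(\gamma_x(v),g(x'))$. Let $\kappa$ be the continuous map from the space of all pairs of distinct points in a fiber of $\pi$ to $M/\partial M$ that is the quotient map on $M$ and sends all other pairs to the base point. We claim that $\phi\circ\Psi$ is homotopic to $\kappa\circ\rho$.

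Take $(x,x',v)\in D$ and put $u=R(x')-\pi(x')$. Then $\|u\|<\delta$ and
\[
h(\gamma_x(v))=h(g(x'))=\pi(x)+u,
\]
so $\|v-u\|<\delta$ by \eqref{eq_close}. In particular, $D$ misses $M\times\partial V$. Put $x_1=\lambda_x(u)$ and $x_1'=\lambda_{x'}(u)$. These are distinct points over $\pi(x)+u$. If $\pi(x)+u\in X$, uniqueness of path lifting gives
\[
\gamma_x(v)=\gamma_{x_1}(v-u),\qquad g(x')=\gamma_{x_1'}(-u).
\]
By Proposition~\ref{prop_sheet}(b), both points lie in $Y$, and $\psi$ sends them to $x_1$ and $x_1'$. Hence
\[
\phi(\Psi(x,x',v))=\kappa(\lambda_x(u),\lambda_{x'}(u)).
\]
If $\pi(x)+u\notin X$, this equation also holds, since both sides are the base point. Replacing $u$ by $tu$, for $0\leq t\leq1$, gives the claimed homotopy.

\emph{Step 4: $\rho^*:H^2(M)\to H^2(D)$ is injective.}
Let $[V]$ generate $H^d(V,\partial V)$. The cross product with $[V]$ is an isomorphism from $H^i(M)$ to $H^{i+d}(M\times V,M\times\partial V)$. Let
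\[
o\in H^d(M\times V,(M\times V)\setminus D)
\]
be the pullback by $\Xi$ of a generator of $H^d(\R^d,\R^d\setminus\{0\})$. On each copy of $V$, the degree of $\Xi$ at $0$ is $\mu_j=\pm1$. Since $M$ is connected, $o$ restricts to $\pm1\times[V]$ on $(M\times V,M\times\partial V)$.

Suppose that $\alpha\in H^2(M)$ and $\rho^*\alpha=0$. Then $\alpha\times1$ vanishes on an open neighborhood $U$ of $D$, so it comes from $H^2(M\times V,U)$. The open sets $U$ and $(M\times V)\setminus D$ cover $M\times V$, and therefore $(\alpha\times1)\smile o=0$. Restricting, we get $\alpha\times[V]=0$, so $\alpha=0$.

\emph{Conclusion.}
Regard the class $\omega$ of Definition~\ref{def_cover}(c) as an element of $H^2(M/\partial M)$. Its image in $H^2(M)$ is $(\kappa|_M)^*\omega\neq0$. By Steps 3 and 4,
\[
\Psi^*\phi^*\omega=\rho^*(\kappa|_M)^*\omega\neq0.
\]
Thus $\phi^*\omega\in H^2(Z)$ is nonzero and is annihilated by $q$.
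\end{proof}

\subsection{Coverings with Prescribed Torsion}
A $q$-covering can be built from $O(\log q)$ standard pieces, each occupying a unit cube.
\begin{proposition}[Small $q$-Coverings]\label{prop_cover}
There are positive constants $\delta,C,C_0,C_1,\ldots$, depending only on $d$, such that for every prime $q\geq5$ there exist
\begin{itemize}
\item[(a)] an integer $a$ with $1\leq a\leq C(\log q)^{1/d}$,
\item[(b)] a $q$-covering $\pi:\widetilde\Omega\to\Omega$ with margin $\delta$ and $\widetilde\Omega\subset[0,a]^d$,
\item[(c)] a smooth extension $F:\R^d\to\R^d$ of $\pi$ such that, for every $j\geq0$, the derivatives of order $j$ of $F-\Id_d$ are bounded by $C_j$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app_cover}.
\end{proof}

After rescaling, this gives a lower bound for any family with few torsion primes.
\begin{theorem}[Lower Bound for Compositions]\label{thm_general}
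There is $c=c(d,r)>0$ with the following property. Let $\Gamma\geq1$, and let $\mathcal F$ be a family of continuous maps $\R^d\to\R^d$ with $|\Pi(\mathcal F)|\leq2^\Gamma$. Then some smooth $f\in\mathcal H^r$, supported in $(0,1)^d$, satisfies
\[
\|f-R\|_{\sup,K}\geq c\,\Gamma^{-r/d}
\]
for every finite composition $R$ of members of $\mathcal F$, affine maps and continuous injections from $\R^d$ to $\R^d$.
\end{theorem}
\begin{proof}
By Chebyshev's estimate, the $n$-th prime is $O(n^2)$. Hence there is a prime $q\geq5$ outside $\Pi(\mathcal F)$ with $\log q\leq C\Gamma$. Take $a,\pi,F$ from Proposition~\ref{prop_cover}. Put $\varepsilon=1/(3a)$, $x_0=(\frac13,\ldots,\frac13)$ and $T(y)=x_0+\varepsilon y$, so that $T$ maps $[0,a]^d$ onto $[\frac13,\frac23]^d$. Fix a smooth function $\eta$ that is supported in $(0,1)^d$ and equals $1$ on this cube, and define
\begin{align*}
f(x)&=c_1\varepsilon^r\eta(x)F(T^{-1}x)\\
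&=c_1\eta(x)\left(\varepsilon^{r-1}(x-x_0)+\varepsilon^r(F-\Id_d)(T^{-1}x)\right).
\end{align*}
Write $r=m+\alpha$ as in Section 2.1. The derivatives of order $j$ of the last summand are bounded by $C_j\varepsilon^{r-j}$. Those of order $m$ are thus $O(\varepsilon^\alpha)$ with Lipschitz constant $O(\varepsilon^{\alpha-1})$, so their $\alpha$-H\"older constants are $O(1)$. Also $\varepsilon^{r-1}\leq1$. Hence $f\in\mathcal H^r$ for a suitable $c_1=c_1(d,r)>0$.

Suppose that $\|f-R\|_{\sup,K}<c_1\delta\varepsilon^r$. Then $(c_1\varepsilon^r)^{-1}R\circ T$ is within $\delta$ of $\pi$ on $\widetilde\Omega$. None of its factors has $q$ as a torsion prime, which contradicts Theorem~\ref{thm_torsion}. Since $\varepsilon\geq c\,\Gamma^{-1/d}$, the result follows.
\end{proof}

\subsection{The Number of Torsion Primes of Residual Blocks}
We measure the size of a block by
\[
\Gamma(\bw,\ell):=\left(\bw+(\ell-1)\bw^2\right)\ell\,\min\{\bw,\ \ell^2\log2\bw\}.
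\]
In particular, $\Gamma(\bw,1)=\bw\log2\bw$.

\begin{proposition}[Counting Torsion Primes]\label{prop_count}
Consider residual blocks with block width $d$ and inner width $\bw$.
\begin{itemize}
\item[(a)] If $\mathcal F$ consists of all such blocks with branch depth $\ell$ and activation functions in $\PP_s$, then $|\Pi(\mathcal F)|\leq2^{C\Gamma(\bw,\ell)}$, where $C=C(d,s)$.
\item[(b)] If $\mathcal F$ consists of all such blocks with branch depth $1$ and one fixed activation function $\sigma_0\in\PP_m$, then $|\Pi(\mathcal F)|\leq2^{C\bw\log(2\bw m)}$, where $C=C(d)$.
\end{itemize}
\end{proposition}
\begin{proof}
Describe a block $\mathcal B_\theta$ by a vector $\theta\in\R^P$. In case (a), $\theta$ lists the weights, the biases, and the breakpoints and coefficients of all activation functions. Then $P\leq C(\bw+(\ell-1)\bw^2)$, and we put $b=\ell^2\log2\bw$. In case (b), $\theta$ lists only the weights and biases. Then $P\leq C\bw$, and we put $b=\log(2\bw m)$. In both cases $P\leq2^{Cb}$.

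\emph{Lists of patterns.}
A pattern of length $j$ selects one polynomial piece for each neuron in the first $j$ hidden layers. The piece used at $(x,\theta)$ is determined by the number of breakpoints that do not exceed the pre-activation. Once a pattern of length $j$ is fixed, the pre-activations of layer $j+1$, or the outputs if $j=\ell$, are polynomials in $(x,\theta)$. Their degree is at most $2^{C\ell}$ in case (a) and $Cm$ in case (b).

Let $\mathcal L_j(\theta)$ be the list of patterns of length $j$ that occur for some $x\in\R^d$. By Proposition~\ref{prop_semi}(a), a member of $\mathcal L_j(\theta)$ has at most $(C\bw2^{C\ell})^d$ extensions in $\mathcal L_{j+1}(\theta)$ in case (a), and at most $(C\bw m)^d$ in case (b). Hence $|\mathcal L_j(\theta)|\leq2^{Cb}$ for all $j\leq\ell$.

Fix $j<\ell$ and one value $\mathcal L$ of $\mathcal L_j$. Let $\mathcal P$ consist of the differences between the pre-activations and their breakpoints in layers $1,\ldots,j+1$, computed with the patterns in $\mathcal L$. Then $|\mathcal P|\leq2^{Cb}$. For each extension of a pattern in $\mathcal L$ by one layer, the pairs $(x,\theta)$ having this extension as their pattern form a $\mathcal P$-semialgebraic set. When $\mathcal L_j(\theta)=\mathcal L$, the list $\mathcal L_{j+1}(\theta)$ records which of these sets have a nonempty fiber over $\theta$. By Proposition~\ref{prop_semi}(c), there are at most $2^{CPb}$ possibilities. By induction, $\mathcal L_\ell$ takes at most $2^{CP\ell b}$ values.

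\emph{Homotopy types.}
Fix one value $\mathcal L$ of $\mathcal L_\ell$. Consider the triples $(y,y',\theta)$ such that $y$ and $y'$ have patterns in $\mathcal L$ and the corresponding output polynomials agree. This set is defined by at most $2^{Cb}$ polynomials of degree at most $2^{Cb}$. Whenever $\mathcal L_\ell(\theta)\subset\mathcal L$, its fiber over $\theta$ is $Z(\mathcal B_\theta)$. Apply Proposition~\ref{prop_semi}(c) with $n=2d$ and sum over $\mathcal L$. The sets $Z(\mathcal B)$, for $\mathcal B\in\mathcal F$, have at most $2^{CP\ell b}$ homotopy types. They are closed, so by Proposition~\ref{prop_semi}(b) each type is represented by a complex with $S\leq2^{Cb}$ simplices.

\emph{Primes in one homotopy type.}
The torsion subgroup of $H^2$ of this complex is isomorphic to that of $H_1$, and hence to that of the cokernel of the boundary matrix from triangles to edges. Its order divides every nonzero minor of maximal size. Each column has three nonzero entries, all equal to $\pm1$, so Hadamard's inequality bounds the order by $3^{S/2}\leq2^S$. The order thus has at most $S$ prime factors. Altogether,
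\[
|\Pi(\mathcal F)|\leq2^{CP\ell b}.
\]
This proves (b), and it proves (a) when $\ell^2\log2\bw\leq\bw$.

For the remaining case of (a), repeat the last two steps with the single list $\mathcal L$ of all $s^{\ell\bw}$ patterns. The number of polynomials, their degrees and $P$ are then at most $2^{C\ell\bw}$, and we obtain $|\Pi(\mathcal F)|\leq2^{CP\ell\bw}$.
\end{proof}

\section{Approximation Rates of ResNets without Augmentation}
We now apply the results of Section 3 to ResNets of block width $d$, and compare the outcome with the augmented case.

\subsection{Piecewise Polynomial Activation Functions}
\begin{theorem}[Depth-Independent Lower Bound]\label{thm_lower}
Let $d\geq3$, $r\geq1$ and $\sigma\subset\PP_s$. There is $c=c(d,r,s)>0$ such that, for all $\bw,\ell\in\mathbb N_+$,
\[
\mathcal E^\sigma_r(d,\bw,\ell;\infty)\geq c\,\Gamma(\bw,\ell)^{-r/d}.
\]
For given $\bw$ and $\ell$, the bound is witnessed by one smooth map supported in $(0,1)^d$. It remains valid if arbitrary affine maps and continuous injections from $\R^d$ to $\R^d$ are inserted between the blocks.
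\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm_general} with Proposition~\ref{prop_count}(a).
\end{proof}

The inserted injections may, for example, be invertible networks or neural ODE flows of any size. The next theorem shows that one block already attains the bound.

\begin{theorem}[Approximation Rate at Every Depth]\label{thm_rate}
Let $d\geq3$. The following estimates hold for all $1\leq L\leq\infty$, with constants independent of $L$.
\begin{itemize}
\item[(a)] Let $\sigma$ be ReLU, LeakyReLU, ReLU6, Softshrink, HardSigmoid, HardTanh or HardSwish, and let $1\leq r<(d+3)/2$. Then
\[
c\,(\bw\log2\bw)^{-r/d}\leq\mathcal E^\sigma_r(d,\bw,1;L)\leq C\,\bw^{-r/d}\qquad(\bw\in\mathbb N_+).
\]
The same holds for $\sigma=\mathrm{ReLU}^k$ and $1\leq r<(d+2k+1)/2$.
\item[(b)] Let $\sigma=\mathrm{ReLU}$. There is $n_0=n_0(d)$ such that, for $\bw,\ell\geq n_0$,
\begin{align*}
\mathcal E^\sigma_1(d,\bw,\ell;L)&\asymp(\bw^2\log\bw)^{-1/d}&&\text{with constants depending on $d,\ell$,}\\
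\mathcal E^\sigma_1(d,\bw,\ell;L)&\asymp\ell^{-2/d}&&\text{with constants depending on $d,\bw$.}
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm_lower}, since $\Gamma(\bw,1)=\bw\log2\bw$ and
\[
\Gamma(\bw,\ell)\leq\min\{\ell^4\bw^2\log2\bw,\ \bw^3\ell^2\}.
\]
For the upper bounds we use one block. On $K$, the map $f-\Id_d$ agrees with a constant multiple of a map in $\mathcal H^r$. We approximate its $d$ components in parallel by Proposition~\ref{prop_MLP}, and take the result as the residual branch. For ReLU and $\mathrm{ReLU}^k$ in (a), choose $N$ proportional to $\bw$. Bounded values of $\bw$ are covered by the zero network. In (b), choose $N$ and $J$ proportional to $\bw$ and $\ell$. Any unused hidden layers copy the nonnegative outputs of the preceding layer.

For the other activation functions in (a), we replace each ReLU neuron. It equals a combination of two LeakyReLU neurons, because
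\[
\mathrm{LeakyReLU}_\beta(t)+\beta\,\mathrm{LeakyReLU}_\beta(-t)=(1-\beta^2)\,\mathrm{ReLU}(t).
\]
On compact sets, it is also a uniform limit of single neurons of each remaining type \citep[Proposition 3]{ZZY}.
\end{proof}

The target in Theorem~\ref{thm_lower} depends on $\bw$. At the cost of further logarithms, one target serves for all inner widths.
\begin{corollary}[A Single Hard Target]
For $d\geq3$, $r\geq1$ and $s\in\mathbb N_+$, there are $f\in\mathcal H^r$ and $c>0$ such that every ResNet $R$ with block width $d$, inner width $\bw\geq2$, branch depth one and activation functions in $\PP_s$ satisfies
\[
\|f-R\|_{\sup,K}\geq c\,\bw^{-r/d}(\log\bw)^{-3r}.
\]
\end{corollary}
\begin{proof}
For $j\geq1$, let $f_j$ be the target of Theorem~\ref{thm_lower} for $\sigma=\PP_s$, $\ell=1$ and inner width $2^j$. Choose disjoint cubes $x_j+a_jK\subset K$ with $a_j=1/(4j^2)$, and put
\[
f(x)=\frac12\sum_{j\geq1}a_j^rf_j\left(\frac{x-x_j}{a_j}\right).
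\]
The terms of the sum lie in $\mathcal H^r$ and have disjoint supports, so $f\in\mathcal H^r$. Take $j=\lceil\log\bw\rceil$. Rescaling the $j$-th cube and the output by affine maps gives $\|f-R\|_{\sup,K}\geq c\,a_j^r(2^j(j+1))^{-r/d}$, which implies the claim.
\end{proof}

\subsection{Smooth Activation Functions}
In Proposition~\ref{prop_count}(b), the number of pieces and their degree enter only through a logarithm. This allows us to treat activation functions that are very well approximated by piecewise polynomials.

\begin{definition}[Rapidly Approximable Function]
A Lipschitz function $\sigma_0:\R\to\R$ is rapidly approximable if there is an integer $C$ such that, for every $m\in\mathbb N_+$, some function in $\PP_{Cm}$ is within $2^{-m}$ of $\sigma_0$ on all of $\R$.
\end{definition}

\begin{proposition}[Rapidly Approximable Activation Functions]\label{prop_rapid}
For fixed values of their parameters, ELU, CELU, SELU, Softplus, GELU, SiLU, Mish, Sigmoid and Tanh are rapidly approximable.
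\end{proposition}
\begin{proof}
See Appendix~\ref{app_rapid}.
\end{proof}

\begin{theorem}[Lower Bound for Smooth Activation Functions]\label{thm_smooth}
Let $d\geq3$ and $r\geq1$, and let $\sigma_0$ be rapidly approximable. There is $c=c(d,r,\sigma_0)>0$ such that, for all $\bw,L\in\mathbb N_+$ and $W\geq2$, some $f\in\mathcal H^r$ satisfies
\[
\|f-R\|_{\sup,K}\geq c\left(\bw\log(2\bw L\log W)\right)^{-r/d}
\]
for every ResNet $R$ with activation function $\sigma_0$, block width $d$, inner width $\bw$, branch depth one, depth at most $L$, and weights of absolute value at most $W$.
\end{theorem}
\begin{proof}
Replace $\sigma_0$ by its approximation in $\PP_{Cm}$, and let $R_m$ be the resulting network. For $\Lambda=C\bw W^2$, each block of $R$ and its output layer are $\Lambda$-Lipschitz, and the replacement changes each block by at most $\Lambda2^{-m}$ at every point. Replacing the blocks one at a time, starting with the first, gives
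\[
\|R-R_m\|_{\sup,K}\leq L\Lambda^{L+1}2^{-m}.
\]
Let $m=\lceil C'L\log(2\bw W)\rceil$. If $C'$ is large enough, the right side is at most $2^{-m/2}$.

By Theorem~\ref{thm_general} and Proposition~\ref{prop_count}(b), one $f\in\mathcal H^r$ satisfies
\[
\|f-R_m\|_{\sup,K}\geq c_2\left(\bw\log(2\bw m)\right)^{-r/d}
\]
for all such $R_m$, with $c_2$ independent of $C'$. Since $m\geq C'$ and $2\bw\leq2^{m/C'}$, we can choose $C'=C'(d,r,\sigma_0)$ so that $2^{-m/2}$ is at most half of this bound. Finally, $\log(2\bw m)\leq C\log(2\bw L\log W)$.
\end{proof}

Each of ELU, CELU, SELU, Softplus, GELU, SiLU and Mish differs from a positive multiple of ReLU by a bounded function. Thus $\sigma_0(tx)/t$ is within $C/t$ of that multiple of $\mathrm{ReLU}(x)$. By Proposition~\ref{prop_MLP}(a), one block with weights at most $(2\bw)^C$ attains the error $C\bw^{-r/d}$ when $r<(d+3)/2$. Theorem~\ref{thm_smooth} shows that this can be improved by at most a logarithmic factor as long as $L$ and $\log W$ are polynomial in $\bw$. If accuracy $\varepsilon$ is to be reached with $\bw\leq\varepsilon^{-d/(2r)}$, then $L\log W\geq\exp(c\,\varepsilon^{-d/(2r)})$ for small $\varepsilon$.

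\subsection{Difference between Augmented and Non-Augmented ResNets}
With $d$ further coordinates, depth does replace inner width. Let $\sigma=\mathrm{ReLU}$ and $1\leq r<(d+3)/2$. Start from the state $(x,0)\in\R^{2d}$, and let each block add $\bw$ neurons of a shallow network in $x$ to the second half of the state. This standard construction and Proposition~\ref{prop_MLP}(a) give the first of the estimates
\[
\mathcal E^\sigma_r(2d,\bw,1;L)\leq C(\bw L)^{-r/d},\qquad
\mathcal E^\sigma_r(d,\bw,1;L)\geq c(\bw\log2\bw)^{-r/d}.
\]
At block width $2d$, the $O(\varepsilon^{-d/r})$ neurons that suffice for accuracy $\varepsilon$ may be spread over any number of blocks. At block width $d$, nearly that many must be placed in one block.

Theorem~\ref{thm_lower} also shows a cost of $L^p$ universality at block width $d$. Fix $\bw$ and $\ell$, and let $f$ be the corresponding target. If a network $R$ is $\Lambda$-Lipschitz on $K$, with $\Lambda\geq1$, its error stays above a positive constant on a subset of $K$ of measure at least $c\Lambda^{-d}$. Hence an $L^p$ error of at most $\varepsilon$ requires $\Lambda\geq c\,\varepsilon^{-p/d}$.

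\section{Discussion}
When the state has the same dimension as the input and the output, the worst-case uniform accuracy of a ResNet is governed by the size of one block. A network without spare coordinates must merge the sheets of a $q$-covering in a single step, and the block that does so has to encode $q$. The proof does not use the identity shortcut. It applies equally to any network that returns to dimension $d$ between its stages.

Several cases are not settled here. We have not treated $d\leq2$, smoothness $r<1$, or unequal input and output dimensions, in particular scalar outputs. Proposition~\ref{prop_sheet} has no analogue when $w>d$, so our lower bounds say nothing about $d<w<2d$. The logarithmic gap in Theorem~\ref{thm_rate}(a) is already present in the bounds of \citet{YangZhou} for one hidden layer. Finally, we do not know whether the dependence on $L$ and $W$ can be removed from Theorem~\ref{thm_smooth} without changing the exponent.

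\section{Appendices}
\subsection{Proof of Proposition \ref{prop_cover}}\label{app_cover}
We start from one covering of planar surfaces and move it around a loop by a word of twists. The word is then chosen to produce $q$-torsion, and the loop is folded into a cube.

\emph{Step 1: a covering of planar surfaces.}
Let $\mathbb D$ be the open unit disc, and let $S^+\subset\mathbb D$ be a closed disc with three small round holes in a row. Its fundamental group is freely generated by loops about the holes. Sending them to the transpositions $(12),(12),(23)$ defines a connected three-sheeted covering $\pi_0:\widetilde S^+\to S^+$ whose monodromy group is the full symmetric group. The monodromy along each of the four boundary circles is odd, hence a transposition. Thus $\widetilde S^+$ is orientable, with eight boundary circles and Euler characteristic $-6$. It has genus zero, and we embed it smoothly in $\mathbb D$.

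Let $S$ be obtained from $S^+$ by removing a thin collar of its boundary, and choose an open set $O\supset S$ whose closure lies in the interior of $S^+$. In the interior of $S$, take a circle $\alpha_1$ around holes 1 and 2 and a circle $\alpha_2$ around holes 2 and 3. They meet in two points, and the lens between them contains only hole 2.

Let $\tau_i$ be the sixth power of a Dehn twist in a thin annulus about $\alpha_i$. Its direction is chosen in Step 3. Each component of the preimage of this annulus covers it with a degree dividing $6$. Hence $\tau_i$ has a lift $\widetilde\tau_i$ that is the identity outside this preimage. Extend all these maps by the identity to $\mathbb D$. For each letter
\[
e\in\{\Id,\tau_1,\tau_1^{-1},\tau_2,\tau_2^{-1}\}
\]
we obtain compactly supported diffeomorphisms $e,\widetilde e$ of $\mathbb D$ with $\pi_0\circ\widetilde e=e\circ\pi_0$. Every compactly supported diffeomorphism of $\mathbb D$ is smoothly isotopic to the identity with compact support \citep{Smale}. Fix such isotopies $e^t,\widetilde e^{\,t}$, for $0\leq t\leq1$, from the identity to $e,\widetilde e$, stationary near $t=0$ and $t=1$.

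\emph{Step 2: the covering defined by a word.}
Given letters $e_1,\ldots,e_N$, define a map between open subsets of $\mathbb D\times(\R/N\Z)$ by
\begin{equation}\label{eq_word}
\pi\left(\widetilde e_j^{\,t}(z),\,j-1+t\right)=\left(e_j^t(\pi_0(z)),\,j-1+t\right),
\end{equation}
where $z$ lies in the interior of $\widetilde S^+$, $0\leq t\leq1$ and $1\leq j\leq N$. Near integer times this map is $\pi_0\times\Id$, so it is a well-defined smooth three-sheeted covering. Let $\Omega$ and $X$ be the sets swept out by $e_j^t(O)$ and $e_j^t(S)$, and put $\widetilde\Omega=\pi^{-1}(\Omega)$.

A point of the manifold $M$ of Definition~\ref{def_cover} is an ordering of a fiber of $\pi$ over $X$. Since $X$ is connected and the monodromy group is the full symmetric group, $M$ is connected. Identifying orderings that differ by an even permutation gives a three-sheeted covering $M\to M'$, where $M'$ is a double covering of $X$.

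Let $T\to S$ be the double covering whose sheets are exchanged around each hole, oriented so that the projection preserves orientation. Then $M'$ is the mapping torus of $\varphi=\widehat e_N\circ\cdots\circ\widehat e_1:T\to T$, where $\widehat e$ is the lift of $e$ that is the identity outside the preimage of the twisting annulus.

\emph{Step 3: the action on homology.}
Each $\alpha_i$ surrounds two holes, so it lifts to two disjoint circles $\alpha_i^+,\alpha_i^-$ in $T$. The map $\widehat\tau_i$ is the sixth power of the twist about both. The two crossings of $\alpha_1$ and $\alpha_2$ have opposite signs, and going around the lens exchanges the sheets. With suitable labels and orientations, the intersection numbers are therefore
\[
\alpha_1^\pm\cdot\alpha_2^\pm=1,\qquad \alpha_1^\pm\cdot\alpha_2^\mp=-1.
\]
Put $c_i=[\alpha_i^+]-[\alpha_i^-]\in H_1(T)$. Then $\alpha_1^\pm\cdot c_2=\pm2$, $c_1\cdot\alpha_2^\pm=\pm2$ and $c_1\cdot c_2=4$. In particular, $Q=\Z c_1+\Z c_2$ has rank two.

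A Dehn twist about $\alpha$ acts on homology by $\xi\mapsto\xi\pm(\alpha\cdot\xi)[\alpha]$, where the sign is its direction. Thus $Q$ is invariant under both $\widehat\tau_i$, and we choose the directions so that they act on $Q$ by
\[
U_1=\begin{pmatrix}1&12\\0&1\end{pmatrix},\qquad
U_2=\begin{pmatrix}1&0\\12&1\end{pmatrix}.
\]
These matrices map the open positive quadrant into disjoint subsets of itself. Hence the $2^n$ products of $n$ of them are distinct. For $n=\lfloor4\log q\rfloor+1$ we have $2^n>q^4$, so two products are congruent modulo $q$. Their quotient is a word of length $2n\leq9\log q$ whose matrix $A$ satisfies
\[
A\equiv I\pmod q,\qquad A\neq I.
\]
Let $a$ be the least positive even integer with $a^d\geq2n$, so that $a\leq C(\log q)^{1/d}$. Pad the word with identity letters to length $N=a^d$, and use it in Step 2. Then $\varphi_*$ acts on $Q$ by $A$.

\emph{Step 4: the torsion class.}
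Write $A-I=q^kA'$, where $k\geq1$ and $A'$ is an integer matrix that is nonzero modulo $q$. Choose $\xi\in Q$ with $\eta:=A'\xi\notin qQ$. Since $c_1\cdot c_2=4$ is invertible modulo $q$, there is $\zeta\in Q$ with $\zeta\cdot\eta\not\equiv0\pmod q$. The image of $\eta$ in $H_1(M')$ is a torsion element, because $q^k\eta=\varphi_*\xi-\xi$ vanishes in the mapping torus.

The class $\zeta$ is fixed by $\varphi_*$ modulo $q$, and $\varphi$ preserves orientation. So the Poincar\'e--Lefschetz dual of $\zeta$ in $H^1(T,\partial T;\Z/q)$ is fixed by $\varphi^*$. By the exact Wang sequence
\[
H^1(M',\partial M';\Z/q)\longrightarrow H^1(T,\partial T;\Z/q)
\xrightarrow{\ \varphi^*-1\ }H^1(T,\partial T;\Z/q),
\]
it extends to a class $b\in H^1(M',\partial M';\Z/q)$. We have $\langle b,\eta\rangle=\pm\zeta\cdot\eta\neq0$ in $\Z/q$. Integral cohomology classes vanish on torsion elements, so the image of $b$ in $H^1(M';\Z/q)$ is not the reduction of an integral class. The integral Bockstein of $b$ is therefore a class $\omega'\in H^2(M',\partial M')$ with $q\omega'=0$ and nonzero image in $H^2(M')$.

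Let $\omega$ be the pullback of $\omega'$ to $(M,\partial M)$. Pullback followed by transfer is multiplication by $3$ on $H^2(M')$. Since $q\geq5$, the image of $\omega$ in $H^2(M)$ is nonzero. This verifies conditions (b) and (c) of Definition~\ref{def_cover}.

\emph{Step 5: folding into a cube.}
If $d\geq4$, take the product of the whole construction with the sphere $S^{d-3}$. Then $M$ is replaced by $M\times S^{d-3}$, and conditions (b) and (c) persist. We embed $\mathbb D\times S^{d-3}$ in the closed unit ball $B\subset\R^{d-1}$ as a tubular neighborhood of a round sphere. For every $d\geq3$, the construction now lies in $B\times(\R/N\Z)$.

Since $a$ is even, the grid graph on $\{1,\ldots,a\}^d$ has a Hamiltonian cycle. Hence the $N$ unit cubes of $[0,a]^d$ can be ordered cyclically so that consecutive cubes share a facet. For each signed coordinate vector $u$, fix a linear isometry $J_u:\R^{d-1}\to u^\perp$ such that $(J_u,u)$ is positively oriented. For each pair $(u,u')$ with $u'\neq-u$, fix a smooth embedding of $B\times[0,1]$ into $[-\frac12,\frac12]^d$ that sends $B\times(0,1)$ into the interior and is given by
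\begin{align*}
(z,t)&\mapsto\varrho J_uz+(t-\tfrac12)u&&\text{near }t=0,\\
(z,t)&\mapsto\varrho J_{u'}z+(t-\tfrac12)u'&&\text{near }t=1.
\end{align*}
For a small common $\varrho>0$, such embeddings are obtained as thin tubes around arcs, since $SO(d-1)$ is connected. In the $j$-th cube, place a translate of the tube that belongs to the directions in which the cycle enters and leaves it. These tubes join to a smooth embedding of $B\times(\R/N\Z)$ into $[0,a]^d$. We transport both the domain and the range of $\pi$ by this embedding.

Fix a smooth function $\chi_0$ that is compactly supported in the interior of $\widetilde S^+$ and equals $1$ on $\pi_0^{-1}(O)$. It is invariant under every $\widetilde e$. In the coordinates of \eqref{eq_word}, the formula $\chi=\chi_0(z)$ therefore defines a smooth function with compact support in the domain of $\pi$, and $\chi=1$ on $\widetilde\Omega$. Put
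\[
F=\Id_d+\chi\cdot(\pi-\Id_d),
\]
with the second term extended by zero. Up to translation, the restrictions of $F-\Id_d$, $X$ and $\Omega$ to a unit cube belong to a finite list that does not depend on $q$. The derivatives of $F-\Id_d$ of each order are thus bounded independently of $q$, and the distance from $X$ to $\R^d\setminus\Omega$ is bounded below independently of $q$. Taking $\delta$ to be one sixth of this lower bound and restricting $\pi$ to $\widetilde\Omega$ completes the proof.\qed

\subsection{Proof of Proposition \ref{prop_rapid}}\label{app_rapid}
On each of the half-lines $[0,\infty)$ and $(-\infty,0]$, every listed function is the sum of an affine function and a remainder $\rho$. For some $c_0>0$, this remainder extends holomorphically to the complex $2c_0$-neighborhood of the half-line, and there $|\rho(z)|\leq Ce^{-c|z|}$. Indeed, for ELU, CELU and SELU it is zero or a multiple of a decaying exponential. For Softplus it is $\beta^{-1}\ln(1+e^{\mp\beta z})$. For GELU it is $\mp z$ times a Gaussian tail. For Sigmoid, Tanh, SiLU and Mish it is $1$ or $z$ times a rational function of a decaying exponential, and this rational function vanishes at $0$ and has no pole on $[0,1]$.

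Cauchy's estimates give $|\rho^{(j)}|\leq Cj!\,c_0^{-j}$ on the half-line. In particular, the activation function is Lipschitz. Starting at the origin, mark $O(m)$ consecutive intervals of length $c_0/2$ such that $|\rho|\leq2^{-m-1}$ beyond them. On each interval, interpolate $\rho$ at $j$ nodes that include both endpoints. The error is at most $Cc_0^{-j}(c_0/2)^j=C2^{-j}$, which is at most $2^{-m}$ for some $j=O(m)$. Beyond the last interval, continue the interpolant by a constant. Adding back the affine parts gives a continuous function with $O(m)$ pieces of degree $O(m)$ that is within $2^{-m}$ of the activation function on $\R$.\qed

\end{document}
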